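# Exceptional Thresholds in Defensive Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic forecasts of binary labels can be made unbiased for continuous test functions, but Dawid's example shows that they can be biased on both sides of a sharp threshold. We determine how large the set of such thresholds must be. The thresholds at which the law of the iterated logarithm is exceeded by a factor $\lambda$ have minimax Hausdorff dimension $\lambda^{-2}$, and an exact series test governs the exceptions to laws of large numbers. Defensive forecasting attains both bounds. For regular rates $\psi$, the bias can be made $o(\psi(n))$ outside a set of logarithmic capacity zero if and only if Kolmogorov's series $\sum\psi(n)^{-2}$ converges. This last guarantee, which we obtain with a new algorithm, is not a law of probability: forecasts equal to the true conditional probabilities can violate it almost surely.

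## 1 Introduction

Two players take turns for infinitely many rounds:

> FOR $n=1,2,\dots$:
> - Forecaster chooses $p_n\in[0,1]$.
> - Reality, having seen $p_n$, chooses $y_n\in\{0,1\}$.

Forecaster's strategies are deterministic throughout. A user who acts whenever the forecast exceeds a threshold $u$ needs the forecasts to be unbiased on each side of $u$. We therefore study the *bias at $u$*,
$$
B_n(u):=\Bigl|\sum_{i\le n:\,p_i\le u}(y_i-p_i)\Bigr|+\Bigl|\sum_{i\le n:\,p_i>u}(y_i-p_i)\Bigr| .
$$
Dawid [7] noticed that Reality makes $B_n(1/2)$ grow linearly by answering low forecasts with 1 and high forecasts with 0.

Vovk, Takemura, and Shafer [23] showed that Forecaster can nevertheless enforce any law of probability that is proved by a continuous gambling strategy for a third player, Skeptic. Their method, *defensive forecasting*, gives unbiasedness in the small for continuous test functions. Because of Dawid's example they set aside indicator functions of intervals ([23], §4.4).

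That example spoils one threshold. We ask how many thresholds Reality can spoil with one sequence of labels. Every interval whose end-points are unspoiled remains available as a test. The answers, under regularity conditions given below, are as follows.

| Requirement on $B_n(u)$ | Size of the set of exceptions | Attainable if and only if |
|---|---|---|
| $o(\psi(n))$ | Hausdorff measure zero for the gauge $g(\ln(e/x))$ | $\sum g(\psi(n))/\psi(n)<\infty$ |
| $\limsup B_n(u)/\sqrt{\frac12n\ln\ln n}<\lambda$ | Hausdorff dimension at most $s$ | $s\ge\lambda^{-2}$ |
| $o(\psi(n))$ | logarithmic capacity zero | $\sum\psi(n)^{-2}<\infty$ |

For instance, Reality can always produce uncountably many exceptions to the strong law $B_n(u)=o(n)$. Forecaster can make them null for the gauge $(\ln\ln(1/x))^{-s}$ exactly when $s>1$.

In §2 we introduce the notions of size. In §3 we prove the three lower bounds by repeating a noisy form of Dawid's construction at random thresholds. In §4 we show that a single defensive forecasting strategy matches the first two. In §5 we match the third with a different algorithm, and in §6 we show that no law of probability implies its guarantee.

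## 2 The framework for measuring exceptional sets

Put $r_i:=y_i-p_i$, and let $s_i(u):=1$ if $p_i\le u$ and $s_i(u):=-1$ otherwise. Define
$$
A_n:=\sum_{i\le n}r_i,\qquad D_n(u):=\sum_{i\le n}\mathbb I\{p_i\le u\}r_i,\qquad Z_n(u):=\sum_{i\le n}s_i(u)r_i=2D_n(u)-A_n .
$$
Then $B_n(u)=\max(|A_n|,|Z_n(u)|)$. The letters $c,C$ denote positive constants, which may change from line to line and depend on the parameters fixed in an argument.

### 2.1 Rates and gauges

A *rate* is a sequence $\psi(n)\ge1$ with $\psi(n)/\sqrt n$ nondecreasing and $\psi(n)/n$ nonincreasing. With $\phi(n):=\sqrt{\frac12n\ln\ln n}$ and $\lambda\ge1$, the exceptional sets are
$$
E_\psi:=\Bigl\{u\in[0,1]:\limsup_n\frac{B_n(u)}{\psi(n)}>0\Bigr\},\qquad
F_\lambda:=\Bigl\{u\in[0,1]:\limsup_n\frac{B_n(u)}{\phi(n)}\ge\lambda\Bigr\}.
$$

We write $\mathcal H^h$ for the Hausdorff measure with gauge $h$, and $\dim$ for Hausdorff dimension. A *slow gauge* is a function $h(x)=g(\ln(e/x))$, where $g:[1,\infty)\to(0,\infty)$ is continuous and decreases to 0, and $\ell^\beta g(\ell)$ is nondecreasing for some $\beta<1$.

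We will use the Hausdorff–Cantelli lemma: if intervals $V_i$ satisfy $\sum h(|V_i|)<\infty$, then the points lying in infinitely many $V_i$ form an $\mathcal H^h$-null set.

### 2.2 Energy and capacity

A *kernel* is a continuous nonincreasing function $\kappa:(0,1]\to(0,\infty)$ with $\kappa(0):=\kappa(0+)=\infty$ and $\int_0^x\kappa\le Cx\kappa(x)$. The last condition implies $\kappa(tx)\le(C/t)\kappa(x)$ for $t\le1$.

The functions $x^{-s}$ with $0<s<1$ are kernels. So are $\ln(e/x)$ and the reciprocals of slow gauges, since they satisfy $\kappa(tx)\le\kappa(x)\ln(e/t)$. The *energy* is
$$
\mathcal E(\mu,\nu):=\iint\kappa(|u-u'|)\,\mu(du)\,\nu(du'),\qquad \mathcal E(\mu):=\mathcal E(\mu,\mu).
$$
If $\nu$ has mass at most 1 and density at most $H\ge1$, then
$$
\mathcal E(\nu)\le\kappa(1/H)+2H\int_0^{1/H}\kappa\le C\kappa(1/H).\tag{1}
$$

A Borel set $E$ has *positive capacity* if $\mu(E)>0$ for some $\mu$ of finite energy. The kernel $\ln(e/x)$ defines *logarithmic capacity*. Positive capacity for $\kappa=1/h$ implies $\mathcal H^h(E)=\infty$. Indeed, for a cover of $E$ by disjoint intervals $V_i$ of length at most $x$, the Cauchy–Schwarz inequality gives
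$$
\mu(E)^2\le\sum_ih(|V_i|)\cdot\iint_{|u-u'|\le x}\kappa(|u-u'|)\,d\mu\,d\mu ,
$$
and the integral tends to 0 with $x$.

The next lemma is a random form of the re-distribution argument of Kleptsyn and Quintino [14].

**Lemma 1.** *Let $\mu$ be the uniform distribution on a closed interval $T\subseteq[0,1]$. For each $j$, let $\sigma_j$ be a random measure on $T$ that has a step function as its density and is concentrated on a random finite union of intervals $H_j$. Suppose that*

1. *$\int f\,d\sigma_j\to\int f\,d\mu$ in probability for every continuous $f$;*
2. *$\limsup_j\mathbb E\,\mathcal E(\sigma_j)\le\mathcal E(\mu)$.*

*Then almost surely the points lying in infinitely many $H_j$ form a set of positive capacity.*

**Proof.** Along a subsequence, $\sigma_j\to\mu$ weakly almost surely. Energy is lower semicontinuous, so $\liminf\mathcal E(\sigma_j)\ge\mathcal E(\mu)$, and Fatou's lemma makes this an equality almost surely. Fix such an outcome and pass to a further subsequence with $\mathcal E(\sigma_j)\to\mathcal E(\mu)$.

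The energies for the truncated kernel $\min(\kappa,M)$ also converge. Hence $\lim_j\iint(\kappa-M)^+d\sigma_j\,d\sigma_j$ tends to 0 as $M\to\infty$. For a step function $f\ge0$ we have $f\sigma_j\to f\mu$ weakly, and it follows that $\mathcal E(f\sigma_j)\to\mathcal E(f\mu)$.

Start with $f_0=1$ and $T_0=T$. Suppose that $f_l\mu$ is concentrated on a finite union $T_l$ of closed intervals, has mass greater than $1/2$, and has energy less than $\mathcal E(\mu)+1$. For a large $j$, exceeding those used before, $f_l\sigma_j$ has the same properties. Restrict it to a finite union of closed intervals $T_{l+1}\subseteq T_l\cap H_j$, keeping its mass above $1/2$, and call the result $f_{l+1}\mu$.

The masses are bounded because the energies are. A weak limit point of the $f_l\mu$ is nonzero, has finite energy, and is concentrated on $\bigcap T_l$. ∎

## 3 Defeating Forecaster

**Theorem 1.** *Fix a strategy for Forecaster, a rate $\psi$, a slow gauge $h(x)=g(\ln(e/x))$, and $\lambda\ge1$.*

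*(a) If $\sum g(\psi(n))/\psi(n)=\infty$, some sequence of labels gives $\mathcal H^h(E_\psi)=\infty$.*

*(b) Some sequence of labels gives $\dim F_\lambda\ge\lambda^{-2}$.*

*(c) If $\sum\psi(n)^{-2}=\infty$, some sequence of labels gives $E_\psi$ positive logarithmic capacity.*

In each case we describe a randomized strategy for Reality that succeeds almost surely. It does not depend on Forecaster's strategy.

### 3.1 A noisy version of Dawid's construction

Fix $\delta\in(0,1/8]$ and let $\mu$ be uniform on $T:=[\frac12-\delta,\frac12+\delta]$.

> **Noisy Threshold Attack**
>
> **Parameters:** a block of $m$ consecutive rounds, and $\eta\in(0,\delta]$.
>
> Draw a fresh $U\sim\mu$. FOR each round $i$ of the block:
> - if $p_i$ is to the left of $T$, set $y_i:=1$;
> - if $p_i$ is to the right of $T$, set $y_i:=0$;
> - otherwise, set $y_i:=1$ with probability $p_i+\eta s_i(U)$.

The attack creates a bias at $U$ while revealing little about $U$. Many other thresholds must then be biased as well.

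**Lemma 2.** *Let Reality attack in disjoint blocks with parameters $m_k,\eta_k$, where $\ell_k:=\eta_k^2m_k\to\infty$. Suppose that the numbers $c_k:=1/\kappa(e^{-(2+8\delta)\ell_k})$ have an infinite sum. Then almost surely the set of $u$ for which $Z_n(u)$ increases by at least $(1-\delta)\eta_km_k$ over block $k$ for infinitely many $k$ has positive capacity.*

**Proof.** Consider one block, condition on the labels before it, and drop the index $k$. Let $Z(u)$ be the increment of $Z_n(u)$ over the block. Given $U$ and the preceding labels, each $s_i(U)r_i$ has mean at least $\eta$ and variance at most $1/4$. By Chebyshev's inequality,
$$
\mathbb P\{Z(U)<(1-\delta)\eta m\}\le\frac1{4\delta^2\ell}.
$$

Let $L(u)$ be the likelihood of the block's labels given $U=u$, divided by their likelihood when $\eta=0$. Only rounds with $p_i\in T$ contribute to $\ln L(U)$. Each contribution is at most $4\eta$ in absolute value. Its conditional mean is a Kullback–Leibler divergence between Bernoulli distributions, which Taylor's formula bounds by
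$$
\frac{\eta^2}{2(1/4-4\delta^2)}\le(2+6\delta)\eta^2 .
$$
Chebyshev's inequality gives $\mathbb P\{\ln L(U)>(2+7\delta)\ell\}\le16/(\delta^2\ell)$. The average $\bar L:=\int L\,d\mu$ is the density of the labels' distribution relative to their distribution when $\eta=0$. Therefore $\mathbb P\{\bar L<e^{-\delta\ell}\}\le e^{-\delta\ell}$.

The posterior distribution of $U$ is $(L/\bar L)\mu$. Let $\nu$ be its restriction to
$$
\bigl\{u\in T: Z(u)\ge(1-\delta)\eta m,\ \ L(u)/\bar L\le e^{(2+8\delta)\ell}\bigr\},
$$
which is a finite union of intervals. The mean of the posterior is the prior. Together with the three probability bounds and (1), this gives
$$
\mathbb E(\nu_k\mid\text{past})\le\mu,\qquad
\mathbb E(\nu_k(T)\mid\text{past})\ge1-\frac{18}{\delta^2\ell_k},\qquad
\mathcal E(\nu_k)\le\frac C{c_k}.\tag{2}
$$

Choose disjoint finite sets of indices $\Gamma_j$ with $\Sigma_j:=\sum_{k\in\Gamma_j}c_k\to\infty$. Put $a_k:=c_k/\Sigma_j$ for $k\in\Gamma_j$, and $\sigma_j:=\sum_{k\in\Gamma_j}a_k\nu_k$. We check the conditions of Lemma 1.

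By (2), the conditional mean of $\int f\,d\nu_k$ differs from $\int f\,d\mu$ by $O(1/\ell_k)$. The deviations from these conditional means are bounded martingale differences, and $\sum_{\Gamma_j}a_k^2\to0$ because the $c_k$ are bounded. This gives the first condition.

For $k\ne k'$, conditioning twice gives $\mathbb E\,\mathcal E(\nu_k,\nu_{k'})\le\mathcal E(\mu)$. The diagonal terms satisfy $\sum_{\Gamma_j}a_k^2\mathcal E(\nu_k)\le C/\Sigma_j\to0$. This gives the second condition. ∎

### 3.2 Choosing the blocks

**Proof of Theorem 1.** For (a) take $\kappa=1/h$. For (c) do the same with $g(\ell)=1/\ell$. Divide the rounds $(2^k,2^{k+1}]$ into blocks whose length $m$ is the largest power of 2 not exceeding $\min(\psi(2^k),2^k)$. Attack in each with $\eta=\delta=1/8$.

For large $k$, these blocks contribute
$$
\frac{2^k}m\,g\Bigl(1+\frac{3m}{64}\Bigr)\ge\frac{2^kg(\psi(2^k))}{\psi(2^k)}
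$$
to the series in Lemma 2, which diverges by Cauchy's condensation test. If $Z_n(u)$ increases by $7m/64\ge c\psi(2^k)$ over a block, then $B_n(u)$ is at least half of this at one end of the block. So the set given by Lemma 2 is contained in $E_\psi$, which proves (a) and (c).

For (b), divide time into the eras $(2^K,2^{2K}]$, $K=1,2,4,\dots$, and assign infinitely many eras to each integer $j\ge3$. In an era assigned to $j$, take $\delta=2^{-j}$ and attack in every block $(2^{k-j},2^k]$ that fits into the era and has $k$ divisible by $j$. Such a block has length $m=(1-\delta)2^k$. Define $\eta$ by
$$
(1-\delta)\eta m=\lambda\bigl(\phi(2^k)+\phi(2^{k-j})\bigr),
$$
omitting, for each $j$, the finitely many blocks where this does not give $\eta\in(0,\delta]$. An increment of this size forces $B_n(u)\ge\lambda\phi(n)$ at one end of the block.

For fixed $j$ and $k\to\infty$,
$$
(2+8\delta)\eta^2m\sim\rho\lambda^2\ln k,\qquad \rho:=\frac{(1+4\delta)(1+\sqrt\delta)^2}{(1-\delta)^3}.
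$$
Take $\kappa(x)=x^{-s}$ with $0<s<1/(\rho\lambda^2)$. The block ending at $2^k$ eventually contributes at least $1/k$ to the series in Lemma 2, so each late era assigned to $j$ contributes at least $1/(3j)$. Hence $\dim F_\lambda\ge s$ almost surely. Finally, $\rho\to1$ as $j\to\infty$. ∎

## 4 An optimal gambling strategy

Suppose that on each round Skeptic announces a continuous function $S_n:[0,1]\to\mathbb R$ before Forecaster moves. His capital is $\mathcal K_n:=\mathcal K_{n-1}+S_n(p_n)r_n$, with $\mathcal K_0:=1$. Theorem 1 of [23] says that Forecaster can make $\mathcal K_n$ nonincreasing.

**Theorem 2.** *Skeptic has a continuous strategy that keeps his capital nonnegative and ensures the following whenever his capital stays bounded.*

*(a) $\mathcal H^h(E_\psi)=0$ for all rates $\psi$ and slow gauges $h$ with $\sum g(\psi(n))/\psi(n)<\infty$.*

*(b) $\dim F_\lambda\le\lambda^{-2}$ for all $\lambda\ge1$.*

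*The corresponding defensive forecasting strategy guarantees (a) and (b) for all sequences of labels.*

For example, let $1/2<\gamma<1$. By Theorems 1 and 2, the exceptions to $B_n(u)=o(n^\gamma)$ can be made null for the gauge $(\ln(e/x))^{-d}$ exactly when $d>(1-\gamma)/\gamma$.

### 4.1 The test functions

For $y\in\{0,1\}$ and real $f$, Hoeffding's lemma gives (cf. [22])
$$
e^{f(y-p)-f^2/8}\le1+\xi(f,p)(y-p),\qquad \xi(f,p):=e^{-f^2/8}\bigl(e^{f(1-p)}-e^{-fp}\bigr).
$$
Take countably many *tests* $a$, with positive weights $w_a$ summing to 1. On round $i$, test $a$ supplies a continuous function $f_{a,i}$ determined by the past. Put
$$
M_{a,n}:=\exp\sum_{i\le n}\bigl(f_{a,i}(p_i)r_i-f_{a,i}(p_i)^2/8\bigr),\qquad
S_n(p):=\sum_aw_aM_{a,n-1}\,\xi(f_{a,n}(p),p).
$$
Since $|\xi|\le e^2$ and $M_{a,n}\le e^{2n}$, the series converges uniformly and $S_n$ is continuous. By induction,
$$
\sum_aw_aM_{a,n}\le\mathcal K_n.\tag{3}
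$$

A *cell* of depth $d$ is a closed dyadic subinterval of $[0,1]$ of length $2^{-d}$. In this section we add two *improper* cells of depth 0, namely $[-1,0]$ and $[1,2]$. Let $I_v(p)$ be the fraction of the cell $v$ lying to the right of $p$, and put
$$
D_n(v):=\sum_{i\le n}I_v(p_i)r_i,\qquad Z_n(v):=2D_n(v)-A_n .
$$
For the improper cells, $D_n(v)$ equals $0$ and $A_n$, respectively. Skeptic uses two families of tests, whose weights we give before normalization.

- For all cells $v,v'$, integers $l\ge0$, and both signs, he uses $\pm2^{-l}(I_v-I_{v'})$ on every round. Its weight is $4^{-d-d'}(l+1)^{-2}$, where $d,d'$ are the depths of the cells.
- For all rational $\epsilon\in(0,1)$ and $b>0$, and all $k$ with $N_k:=\lceil(1+\epsilon)^k\rceil\ge16$, he uses $\pm4b\phi(N_k)N_k^{-1}(2I_v-1)$. Here $v$ is either $[1,2]$ or a cell of depth $\lceil\epsilon^{-1}\log_2k\rceil$. The function is replaced by 0 for good once $\pm Z_n(v)\ge b\phi(N_k)$ or $n=N_k$. Its weight is $w_{\epsilon,b}\,k^{-1-\epsilon}|v|$, with $w_{\epsilon,b}>0$ chosen to make the total finite.

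From now on fix a path on which the capital is bounded. Constants may depend on the bound.

Let $\#_N(V)$ be the number of $i\le N$ with $p_i$ in the interior of $V$. Suppose that $v,v'$ have depth at most $d$ and lie in an interval $V$. Then, for $n\le N$ and $N\ge16$,
$$
|D_n(v)-D_n(v')|\le C\sqrt{\#_N(V)\,(d+\ln\ln N)}.\tag{4}
$$
To see this, note that $I_v-I_{v'}$ vanishes outside the interior of $V$, so (4) is trivial if $\#_N(V)\le d+\ln\ln N$. Otherwise (3) gives
$$
2^{-l}|D_n(v)-D_n(v')|\le4^{-l}\#_N(V)/8+C(1+d+\ln(l+1)),
$$
and we choose $l\le\log_2N$ with $4^l$ within a factor of 4 of $\#_N(V)/(d+\ln\ln N)$.

The dyadic rationals form a countable set, so we ignore them as thresholds. Given an integer $d_0\ge\ln\ln N$, let $d_j:=2^jd_0$, and let $v_j$ be the cell of depth $d_j$ containing $u$. Summing (4) along this chain gives, for every $J$ and all $n\le N$,
$$
|D_n(u)-D_n(v_0)|\le C\sum_{j<J}\sqrt{d_j\,\#_N(v_j)}+\#_N(v_J).\tag{5}
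$$

### 4.2 Laws of large numbers

**Proof of Theorem 2(a).** By condensation, $\sum_k2^kg(\psi(2^k))/\psi(2^k)<\infty$. Since $g(\ell)\ge g(1)\ell^{-\beta}$, this implies $\psi(n)^{1+\beta}/n\to\infty$, and so $\phi=o(\psi)$.

Fix $\epsilon\in(0,1)$ and put $\alpha:=(1-\beta)/2$. For large $N=2^k$, write $\psi=\psi(N)$, take $d_0:=\lceil\ln\ln N\rceil$, and choose $J$ with $\psi\le d_J<2\psi$. Call a cell $v$ of depth $d_j$, $j\le J$, *crowded* if
$$
d_j\,\#_N(v)>\epsilon^2\psi^22^{-\alpha(J-j)}.
$$
There are at most $Nd_j2^{\alpha(J-j)}/(\epsilon\psi)^2$ crowded cells of depth $d_j$, and each satisfies $h(|v|)\le C2^{\beta(J-j)}g(\psi)$. Since $\alpha+\beta<1$,
$$
\sum_{v\text{ crowded}}h(|v|)\le C\epsilon^{-2}Ng(\psi)/\psi .
$$
This is summable over $k$. Hence $\mathcal H^h$-almost every $u$ avoids the crowded cells for all large $k$.

For such $u$, the right-hand side of (5) is at most $C\epsilon\psi$. By (4) with the improper cells, $|D_n(v_0)|$ and $|A_n|$ are at most $C\phi(N)$. Thus $\limsup B_n(u)/\psi(n)\le C\epsilon$, with $C$ independent of $\epsilon$. Let $\epsilon\to0$ along a sequence. ∎

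### 4.3 The law of the iterated logarithm

**Proof of Theorem 2(b).** We may assume $\lambda>1$. Fix $s\in(\lambda^{-2},1)$. Choose positive rationals $b,\epsilon,\zeta$ with
$$
\epsilon<s,\qquad s(b^2-\epsilon)>1,\qquad (b+\zeta)\sqrt{1+\epsilon}<\lambda .
$$
Write $N=N_k$ and $d_0=\lceil\epsilon^{-1}\log_2k\rceil$. For large $k$ we have $\ln\ln N\le d_0\le C\ln\ln N$.

Among $[1,2]$ and the cells of depth $d_0$, *mark* those with $\max_{n\le N}|Z_n(v)|\ge b\phi(N)$. Let $\Lambda_k$ be their total length. One of the two tests of a marked cell stops with $M_{a,n}\ge\exp(2b^2\phi(N)^2/N)=(\ln N)^{b^2}$. By (3),
$$
\sum_kk^{b^2-1-\epsilon}\Lambda_k<\infty .
$$
In particular, $[1,2]$ is marked only finitely often. Moreover, $(b^2-1-\epsilon)s/(1-s)>1$, so Hölder's inequality gives $\sum_k\Lambda_k^s<\infty$.

It remains to cover the bad thresholds by few intervals. Fix a small $\tau>0$. Sort $p_1,\dots,p_N$ and call every $\lceil\tau4^{-j}N\rceil$-th of them a *$j$-quantile*. An interval without $j$-quantiles contains fewer than $\tau4^{-j}N$ forecasts. For each $j\ge0$, discard the cells of depth $d_j$ that contain a $j$-quantile. Then
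$$
\sum_{v\text{ discarded}}|v|^s\le\frac2\tau\sum_j4^jk^{-2^js/\epsilon}\le\frac C\tau\,k^{-s/\epsilon},
$$
which is summable over $k$.

The remaining cells of depth $d_0$ form at most $1+1/\tau$ intervals, which we call *runs*. Let $u$ lie in no discarded cell, and let $v$ be any cell of its run. By (4) and (5), for all $n\le N$,
$$
|Z_n(u)-Z_n(v)|\le C\sqrt{\tau d_0N}\le\zeta\phi(N),
$$
provided $\tau$ was chosen small enough, independently of $k$. So if $\max_{n\le N}|Z_n(u)|\ge(b+\zeta)\phi(N)$, the whole run of $u$ is marked and has length at most $\Lambda_k$.

Apply the Hausdorff–Cantelli lemma, with gauge $x^s$, to the discarded cells and the wholly marked runs. Outside a null set we obtain $\max_{n\le N_k}B_n(u)\le(b+\zeta)\phi(N_k)$ for all large $k$. This implies $\limsup B_n(u)/\phi(n)\le(b+\zeta)\sqrt{1+\epsilon}<\lambda$. Hence $\dim F_\lambda\le s$. ∎

## 5 Buffered algorithm

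The next theorem is the converse of Theorem 1(c).

**Theorem 3.** *Let $\psi$ be a rate such that $\psi(n)^2/(n\ln n)$ is eventually monotone. If $\sum\psi(n)^{-2}<\infty$, Forecaster can guarantee that $E_\psi$ has logarithmic capacity zero.*

Inequality (5) is too weak for this because it charges each round at every scale. We will arrange for each round to be charged at most twice.

In this section a *node of level $j$* is a cell of depth $2^j-1$. The root is $[0,1]$, and a node of level $j$ has $2^{2^j}$ children. For non-dyadic $u$, let $v_j(u)$ be the node of level $j$ containing $u$.

**Lemma 3.** *Let $N\ge16$ and $\sqrt{N\ln N\ln\ln N}\le\Psi\le N$. Forecaster has a strategy for $N$ rounds with the following property. For every sequence of labels there are numbers $n_v\ge0$, indexed by the nodes, such that $\sum_vn_v\le2N$ and, for all non-dyadic $u$,*
$$
\sum_j\sqrt{2^jn_{v_j(u)}}\le\Psi\quad\Longrightarrow\quad\max_{n\le N}B_n(u)\le C\Psi .\tag{6}
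$$
*The constant $C$ is absolute.*

### 5.1 The algorithm

Let $J:=\lceil\log_2\Psi\rceil$. The assumption on $\Psi$ gives $J\ge3$ and
$$
NJ\ln J\le C\Psi^2.\tag{7}
$$
On each round Forecaster descends from the root. He gives each node $v$ that he meets a value $\theta(v)\in[0,1]$, which stands in for $\mathbb I\{p\le u\}$ for the thresholds $u\in v$. After the label is revealed, one node will *own* the round and some nodes will *record* it.

**Weights.** We use the standard bound for exponential weights ([6], Theorem 2.3, applied to $2m$ experts). For any vectors $z_1,z_2,\ldots\in[-1,1]^m$, one can choose $\pi_t\in\mathbb R^m$, depending only on $z_1,\dots,z_{t-1}$, so that for all $n$
$$
\Bigl\|\sum_{t\le n}z_t\Bigr\|_\infty\le\sum_{t\le n}\pi_t\cdot z_t+C\sqrt{n\ln(2m)}.\tag{8}
$$
Each node of level less than $J$ runs this algorithm on the rounds that it records, with one coordinate for each child.

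**Ages.** A node of level $j\in\{1,\dots,J-1\}$ is *young* until it has recorded
$$
R_j:=\bigl\lceil\Psi+\Psi^2/(J^22^j)\bigr\rceil
$$
rounds, and *old* afterwards. The root is always old ($R_0:=0$). Nodes of level $J$ are always young.

**Buffers.** An old node $v$ of level $j\ge1$ has *width* $w_v:=(\Psi/N)(R_j/J+n_v)$, where $n_v$ is the number of rounds it has owned so far. The root has width $\Psi$.

Every old node has two buffers, of types $o=0$ and $o=1$. Each holds a real number $a$, initially 0. The *value* of the buffer is
$$
\tfrac12+(o-\tfrac12)\,\chi(a/w_v),\qquad \chi(x):=\max(-1,\min(1,x)).
$$
Thus the value is $o$ when $a\ge w_v$ and $1-o$ when $a\le-w_v$. The buffer *refuses* a residual $r$ if $a\ge w_v$ and $r>0$, or if $a\le-w_v$ and $r<0$.

**Choosing a child.** Let $v$ have value $\theta(v)$, children $c_1,\dots,c_m$ from left to right, and current weights $\pi$. Choosing $c_i$ with value $t$ means setting $\theta(c_l):=0$ for $l<i$, $\theta(c_i):=t$, and $\theta(c_l):=1$ for $l>i$. Put
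$$
S(i,t):=\sum_l\pi_l\bigl(\theta(c_l)-\theta(v)\bigr).
$$
This is affine in $t$, and $S(i,0)=S(i+1,1)$. Also $S(1,1)=(1-\theta(v))\sum\pi_l$ and $S(m,0)=-\theta(v)\sum\pi_l$ have a nonpositive product. So some $i$ satisfies $S(i,0)S(i,1)\le0$.

> **Buffered Algorithm** (one round)
>
> 1. Let $v$ be the root. It uses its buffer of type 0, whose value becomes $\theta(v)$.
> 2. If $v$ is old and $\theta(v)=0$, output the right end of $v$. If $v$ is old and $\theta(v)=1$, or if $v$ has level $J$, output its left end. After an output go to step 4.
> 3. Choose a child $c_i$ with $S(i,0)S(i,1)\le0$.
>    - If $c_i$ is young, give it a value $t\in[0,1]$ with $S(i,t)=0$.
>    - If $c_i$ is old, find $o\in\{0,1\}$ with $S(i,o)\le0\le S(i,1-o)$. The child uses its buffer of type $o$ and takes that buffer's value.
>
>    Set $v:=c_i$ and return to step 2.
> 4. Read $y$ and put $r:=y-p$. The *owner* is the last old node of the descent whose buffer in use does not refuse $r$. Add $r$ to that buffer.
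> 5. The round is *recorded* by the nodes of the descent, from the owner downwards, that chose a child. Each such $v$ passes the vector $z_l:=(\theta(c_l)-\theta(v))r$ to its copy of (8).

An owner always exists because the root never refuses. Indeed, $a\ge\Psi$ at the root leads to $p=1$ and $r\le0$, while $a\le-\Psi$ leads to $p=0$ and $r\ge0$.

### 5.2 Bounding the bias

**Proof of Lemma 3.** For a node of level less than $J$, let $n_v$ be the final number of rounds it owns. For a node of level $J$, let $n_v$ be the number of descents ending there. Then $\sum n_v\le2N$. All the estimates below hold for the sums up to any round $n\le N$.

*Contents of the buffers.* Let $w_v$ now denote the final width. Each buffer of $v$ satisfies $|a|\le w_v+1$ at all times. At most one node of each level records a given round, so level $j\ge1$ has at most $N/R_j\le N/\Psi$ old nodes. By (7),
$$
\sum_{v\text{ old}}(w_v+1)\le\Psi+1+\frac\Psi N(N+N)+\frac{JN}\Psi\le C\Psi.\tag{9}
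$$
Every residual is added to exactly one buffer, so $|A_n|\le C\Psi$.

*Recorded rounds.* An old node that chooses a child has its value in $(0,1)$, so it cannot refuse and cannot lie below the owner. An old node therefore records only rounds that it owns. Consequently a node $v$ of level $j$ records at most $R_j+n_v$ rounds.

On each of these rounds $\pi\cdot z=S(i,t)r\le0$. This is immediate if the chosen child is young. If the child is old, it lies below the owner and so has refused $r$. Then either $t=o$ and $r>0$, or $t=1-o$ and $r<0$, and the claim follows from the choice of $o$. By (8), for every child $v'$ of $v$,
$$
\Bigl|\sum_{\text{recorded by }v}(\theta(v')-\theta(v))r\Bigr|\le C\sqrt{2^jR_j}+C\sqrt{2^jn_v}.\tag{10}
$$
Since $2^J<2\Psi$, we have $\sum_{j<J}\sqrt{2^jR_j}\le C\Psi$.

*Owned rounds.* Let $H_w(a):=\int_0^a\chi(x/w)\,dx$. This function satisfies $0\le H_w(a)\le|a|$ and $|\partial H_w(a)/\partial w|\le1/2$. For $|r|\le1$,
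$$
|H_w(a+r)-H_w(a)-\chi(a/w)r|\le\frac1{2w}.
$$
The widths never decrease, so telescoping for each of the two buffers of $v$ gives
$$
\Bigl|\sum_{\text{owned by }v}\theta(v)r\Bigr|\le C(w_v+1)+\sum_{\text{owned by }v}\frac1w,\tag{11}
$$
where $w$ is the width on the round in question. For the root, the last sum is at most $N/\Psi\le\Psi$. For a node of level $j\ge1$, it is at most
$$
\frac N\Psi\Bigl(1+\ln\bigl(1+Jn_v/R_j\bigr)\Bigr)
\le\frac N\Psi\Bigl(1+\ln J+\sqrt{n_v/R_j}\Bigr)
\le\frac{C\Psi}J+C\sqrt{2^jn_v}.\tag{12}
$$
Here we used $R_j\ge J$, then $\ln(1+x)\le\sqrt x$, and finally $R_j\ge\Psi^2/(J^22^j)$ together with (7).

*Summation.* Fix a non-dyadic $u$ and write $v_j=v_j(u)$. If an owner does not contain $u$, then $\mathbb I\{p\le u\}$ is constant over the rounds it owns. By (9), all such rounds together contribute at most $C\Psi$ to $|D_n(u)|$.

On a round owned by $v_l$ we have
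$$
\mathbb I\{p\le u\}=\theta(v_l)+\sum_{j:\ v_j\text{ records the round}}\bigl(\theta(v_{j+1})-\theta(v_j)\bigr)+\Delta ,
$$
where $|\Delta|\le1$, and $\Delta=0$ unless the descent ends at $v_J$. Indeed, the sum telescopes. If the descent does not reach $v_J$, the final value belongs either to a child that was not chosen or to an old node where the descent stopped. In both cases it equals $\mathbb I\{p\le u\}$.

Every round recorded by some $v_j$ is owned by some $v_l$. Multiplying the identity by $r$, summing over the rounds, and using (9)–(12), we obtain
$$
|D_n(u)|\le C\Psi+C\sum_{j<J}\sqrt{2^jn_{v_j}}+n_{v_J}.
$$
Under the premise of (6), the middle sum is at most $\Psi$, and $n_{v_J}\le\Psi^2/2^J\le\Psi$. Since $B_n(u)\le2|D_n(u)|+|A_n|$, this proves (6). ∎

### 5.3 Bounding the capacity

**Proof of Theorem 3.** Put $L_k:=\psi(2^k)^2/2^k$, so that $\sum1/L_k<\infty$. The sequence $L_k/k$ is eventually monotone, and convergence forces it to be eventually nondecreasing. Hence
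$$
\frac{k\ln k}{L_k}\le C\sum_{\sqrt k\le i\le k}\frac1{L_i}\to0 .
$$
We can therefore choose $\Psi_k=\epsilon_k\psi(2^k)$, with $\epsilon_k\to0$ so slowly that $\sum2^k/\Psi_k^2<\infty$ and Lemma 3 applies to $N=2^k$ and $\Psi=\Psi_k$ for all large $k$.

For these $k$, Forecaster runs a fresh copy of the algorithm on the rounds $(2^k,2^{k+1}]$. Let $n_{k,v}$ be the resulting numbers. If $u$ satisfies the premise of (6) for all large $k$, then
$$
B_n(u)\le O(1)+C\sum_{k\le\log_2n}\Psi_k=o(\psi(n)),
$$
because $\psi(2^{k+1})\ge\sqrt2\,\psi(2^k)$.

Fix a large $K$ and put $b_v:=\sum_{k\ge K}n_{k,v}/\Psi_k^2$. A non-dyadic $u\in E_\psi$ violates the premise for some $k\ge K$, and so $\sum_j\sqrt{2^jb_{v_j(u)}}\ge1$. Let $\mu$ have finite logarithmic energy, and hence no atoms. Writing $j(v)$ for the level of $v$, we get
$$
\mu(E_\psi)\le\sum_v\sqrt{2^{j(v)}b_v}\,\mu(v)\le\Bigl(\sum_vb_v\Bigr)^{1/2}\Bigl(\sum_v2^{j(v)}\mu(v)^2\Bigr)^{1/2}.
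$$
If $u$ and $u'$ share a node of level $j$, then $|u-u'|\le2^{1-2^j}$. The sum of $2^j$ over all such levels is thus at most $3\ln(e/|u-u'|)$, and the last sum in the display is at most $3\mathcal E(\mu)$. Finally, $\sum_vb_v\le2\sum_{k\ge K}2^k/\Psi_k^2\to0$ as $K\to\infty$. Therefore $\mu(E_\psi)=0$. ∎

## 6 Relation to laws of probability

Let $\psi$ be a rate equal to $\sqrt{n\ln n}\,\ln\ln n$ for large $n$. By Theorem 3, Forecaster can guarantee that $E_\psi$ has logarithmic capacity zero. We now show that the true probabilities need not do as well.

**Theorem 4.** *There is a probability measure $P$ on $\{0,1\}^\infty$ such that, if the labels follow $P$ and the $p_n$ are its conditional probabilities, then $E_\psi$ has positive logarithmic capacity almost surely.*

Under $P$, any nonnegative capital process is a martingale and is almost surely bounded. So no strategy for Skeptic, continuous or not, can play for Theorem 3 the role that the strategy of §4 plays for Theorem 2.

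**Proof.** We describe forecasts in $[\frac13,\frac23]$ and let $P$ draw each label according to its forecast. For large $k$, put $N:=2^k$ and $K:=\lfloor\frac12\log_2k\rfloor$. Let $q$ be the power of 2 in $[k,2k)$, and let $q_l:=q^{2^{l-1}}$. Then $q_1\cdots q_{l-1}=q_l/q$. Also $q_1\cdots q_K\le(2k)^{\sqrt k}\le N$.

> **Nested Search** (level $l$, interval $T$)
>
> If $l=K+1$, forecast the left end of $T$ for $N/(q_1\cdots q_K)$ rounds and return the uniform distribution on $T$.
>
> Otherwise set $T_1:=T$, and FOR $i=1,\dots,q_l$:
> - run the search of level $l+1$ on the middle fifth of $T_i$, and let $X_i$ be the sum of its residuals;
> - let $T_{i+1}$ be the rightmost fifth of $T_i$ if $X_i\ge0$, and the leftmost fifth otherwise.
>
> Return the average of the $q_l$ distributions obtained.

The search of level 1 takes $N$ rounds and returns a distribution $\nu$. To draw $u\sim\nu$, pick independent uniform indices $i_l\in\{1,\dots,q_l\}$, independently of the labels. Then pick a uniform point of the interval that they select.

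*Energy.* The indices of two independent draws first differ at level $l$ with probability at most $q/q_l$. In that case the two points are at least $|T|5^{-(q_1+\dots+q_l)}\ge|T|5^{-2q_l}$ apart. With probability at most $q/q_K$ all indices agree, and the points are then independent and uniform on an interval of length at least $|T|5^{-2q_K}$. Therefore
$$
\mathcal E(\nu)\le\ln(1/|T|)+CKq\le\ln(1/|T|)+Ck\ln k.\tag{13}
$$

*Bias.* The increment of $Z_n(u)$ over the search is
$$
Z(u)=\sum_{l=1}^K\sum_{i<i_l}|X_{l,i}|+\sum_{l=1}^{K+1}Y_l .
$$
Here the $X_{l,i}$ are the sums in the selected search of level $l$. For $l\le K$ we have $Y_l=\pm\sum_{i>i_l}X_{l,i}$, with a sign determined before these rounds begin. The term $Y_{K+1}$ is the sum of the residuals in the selected search of level $K+1$. Thus $\mathbb EY_l=0$ and $\mathbb EY_l^2\le N$.

Given the indices, $X_{l,i}$ is a sum of $m_l:=Nq/q_l^2$ martingale differences, bounded by 1 and with conditional variances at least $2/9$. Its second moment lies in $[2m_l/9,m_l]$, and its fourth moment is at most $Cm_l^2$ by the Hoeffding–Azuma inequality. Hölder's inequality gives $\mathbb E|X_{l,i}|\ge c\sqrt{m_l}$. Since $\mathbb E(i_l-1)\ge q_l/4$ and $q_l\sqrt{m_l}=\sqrt{Nq}$,
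$$
\mathbb EZ(u)\ge cK\sqrt{Nq},\qquad \bigl(\mathbb EZ(u)^2\bigr)^{1/2}\le3K\sqrt{Nq}.
$$
Now $K\sqrt{Nq}\ge c\psi(N)$. By the Paley–Zygmund inequality there are absolute constants $c',c''>0$ such that the set $G:=\{u:Z(u)\ge c'\psi(N)\}$ satisfies $\mathbb E\nu(G)\ge c''$.

*Repetition.* Put $c_k:=1/(k\ln k)$. Split the large integers into consecutive finite sets $\Gamma_j$ with $\Sigma_j:=\sum_{\Gamma_j}c_k\in[j,j+1]$, and let $a_k:=c_k/\Sigma_j$. Let $\mu$ be uniform on $[\frac13,\frac23]$. For each $j$, partition this interval into intervals $V_k$, $k\in\Gamma_j$, with $\mu(V_k)=a_k$.

On the rounds $(2^k,2^{k+1}]$, run the search on the middle third $V_k'$ of $V_k$. On the finitely many earlier rounds, forecast $1/2$. Let $\nu_k$ be the restriction of $\nu$ to $G$, divided by $\mathbb E\nu(G)$. The $\nu_k$ are independent, and their masses are bounded and have mean 1. Since $\ln(1/|V_k'|)=O(\ln k)$, (13) gives $\mathcal E(\nu_k)\le C/c_k$.

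We apply Lemma 1 to $\sigma_j:=\sum_{\Gamma_j}a_k\nu_k$. The first condition follows from $\max_{\Gamma_j}a_k\to0$, uniform continuity, and Chebyshev's inequality. For the second, the diagonal terms total at most $C/\Sigma_j$. By independence, the other terms have total expectation at most
$$
\sum_{k\ne k'}a_ka_{k'}\,\kappa\bigl(\operatorname{dist}(V_k',V_{k'}')\bigr).
$$
For $u\in V_k$ and $u'\in V_{k'}$, this distance is at least $|u-u'|/3$, and it differs from $|u-u'|$ by at most $|V_k|+|V_{k'}|$. By dominated convergence the sum tends to $\mathcal E(\mu)$.

So almost surely a set of positive capacity lies in $G$ for infinitely many $k$, and every such point belongs to $E_\psi$. ∎

## 7 Related work and directions of further research

The impossibility of exact deterministic calibration is due to Oakes [15] and Dawid [7]. Schervish [20] and Belot [2] strengthened it by showing that the bad *sequences of labels* are uncountable and topologically typical. We instead measure the bad *thresholds* for a single sequence. That they can be confined to a Lebesgue-null set follows from [23] by averaging Skeptic's strategies over the threshold. We know of no earlier determination of their dimension, gauge, or capacity.

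The positive results for deterministic forecasts of Kakade and Foster [13], Vovk [21], and Foster and Hart [9] concern continuous test functions. For Lipschitz tests the optimal error is now known to be of order $\sqrt n$, by work of Qiao and Zheng [18], Arunachaleswaran et al. [1], and Ji and Gu [12]. A Forecaster who can hide a random draw from Reality controls all thresholds at nearly this rate [16]. Rakhlin, Sridharan, and Tewari [19] characterized uniform martingale laws of large numbers, which fail for thresholds. Theorem 2 also bounds the set on which that failure can occur in our protocol.

Several ingredients come from earlier work.

- The attack in §3 is a noisy bisection, as studied by Burnashev and Zigangirov [5]. The passage to infinitely many attacks follows [14] and is related to random covering [8].
- Measuring the exceptions to the law of the iterated logarithm by their dimension goes back to Orey and Taylor [17]. They found the spectrum $1-\lambda^2$ for the fast times of Brownian motion.
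- Running exponential weights at several scales is a form of online chaining [10]. Our buffers give a parent node the benefit of choosing between two neighbouring forecasts after seeing the label, an advantage exploited in [1, 11]. The comparison of tree energy with logarithmic energy is as in [4].
- A single level of the search in §6 is the lower-bound construction of Ben-David, Pál, and Shalev-Shwartz [3]. Nesting it supplies the additional factor $\ln\ln n$.

The following questions remain open:

- For which rates is the conclusion of Theorem 3 a law of probability? Theorem 4 shows that Kolmogorov's condition is not sufficient.
- Can one strategy attain Theorem 3 for all rates at once, together with Theorem 2?
- With more than two labels, thresholds become hyperplanes in the simplex. How large must the set of exceptional hyperplanes be?
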